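# Distribution-Regularized Federated Learning with a Near-Optimal Number of Communication Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution regularization couples the clients of a federated system through the distances between their mean features. Wang et al. stated an $O(1/T)$ rate for this problem, with a constant that grows linearly in the condition number $\kappa$ and quadratically in the number of local steps. We determine the trade-off between local computation and communication on ill-conditioned problems. For convex losses and features, our algorithm rFedMD has error $O(1/T+1/C^{4/3})$ after $T$ samples per client and $C$ rounds, and $\kappa$ enters only through its logarithm. Thus about $T^{3/4}$ rounds suffice for the $1/T$ rate. We prove a lower bound that matches up to logarithms and holds for all randomized algorithms. The optimal exponent $4/3$ lies strictly between the exponent $1$ of minibatch SGD and the exponent $2$ attainable without the regularizer.**

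## I. Introduction

Federated learning (FL) trains one model on data that stay with the clients. To handle non-IID data, Wang et al. [1] penalize the distances between the clients' mean features. Their algorithms, rFedAvg and rFedAvg+, run FedAvg [2] with delayed copies of these means. For a $\mu$-strongly convex objective with gradient scale $G$, their error bound is of order at least $\kappa E^2G^2/(\mu T)$, where $E=T/C$ is the number of local steps per round.

General-purpose methods already improve on this bound. Minibatch SGD has error $O(G^2/(\mu C))$ [3], and acceleration removes the cost of communication once $C$ exceeds $\sqrt\kappa\log T$ [4]. Below about $\sqrt\kappa$ rounds, we know of no dimension-free bound for this problem that beats $1/C$.

Without the regularizer, local steps give $1/T+1/C^2$ for every $\kappa$ [5], [6]. That result needs a sum of convex functions, each known to one client. The regularized objective has no such form. We ask how much local steps can still achieve, and make the following contributions.

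- We give an algorithm with error
$$O\!\left(\frac{G^2}{\mu}\Big(\frac{J^3}{T}+\frac{J^4}{C^{4/3}}+\frac{J^6\chi}{C^2}\Big)\right),\qquad J=O(\log 2\kappa),$$
where $\chi$ measures the strength of the regularizer (Theorem 1). It extends to nonsmooth losses and features (Corollary 1).
- We prove that no algorithm improves the exponent $4/3$, even when $\kappa=\tilde O(C^2)$ and every client objective is smooth and strongly convex (Theorem 2).
- We show that the algorithms of [1] can converge to a point that does not minimize their objective (Sec. IV-A).

## II. Related Work

**Communication in Federated Learning.** FedAvg on non-IID data is analyzed in [7], [8]. Recent sharp results for Local SGD and SCAFFOLD include [9], [10]. For convex Lipschitz local functions, the round complexity was settled in [5], [6], [11]. These works treat objectives that are sums over clients. Parallel methods such as [12] beat minibatch SGD without that structure, but their round counts grow polynomially with the model dimension.

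**Coupled Objectives.** Federated compositional optimization [13] and function tracking for an MMD fairness penalty [14] allow terms that couple clients. Their guarantees depend polynomially on smoothness constants.

**Techniques.** Our outer loop is a Bregman gradient method under relative smoothness [15], [16]. Inexact versions have been used in distributed optimization [17], and a dual server state appears in [18]. To invert the mirror map we combine Allen-Zhu's recursive regularization [19] with Lan's gradient sliding [20].

The lower bound uses the chain of Arjevani and Shamir [5], Nemirovski's maximum with offsets [21], and random rotations as in [22]. Lemma 7 is a form of approximate inclusion–exclusion, an idea of Linial and Nisan [23]. The new parts are the mirror map, the error accounting that gives the exponent $4/3$, and the hard instance.

## III. Federated Learning with Distribution Regularization

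### A. Objective

There are $N\ge2$ clients with weights $p_k>0$ summing to one. The model lies in a compact convex set $W\subset\mathbb R^P$. For a loss $l$ and a feature map $\phi$ with values in $\mathbb R^d$, put
$$f_k(w)=\mathbb E\,l(w,x),\qquad\delta_k(w)=\mathbb E\,\phi(w,x),$$
where $x$ is drawn from the finite dataset of client $k$. The objective of [1] is
$$F=\sum_kp_kF_k,\qquad F_k=f_k+\frac{\lambda}{N-1}\sum_{j\ne k}\|\delta_k-\delta_j\|^2.$$
Let $a_{kj}=(p_k+p_j)/(N-1)$ and $a_k=\sum_{j\ne k}a_{kj}$. Then $\sum_{k<j}a_{kj}=1$, $\sum_ka_k=2$, and
$$F=\sum_kp_kf_k+\lambda\sum_{k<j}a_{kj}\|\delta_k-\delta_j\|^2.\tag{1}$$

### B. Communication Model

In a *query* at $w\in W$, a client draws a fresh sample $x$ from its own data and obtains $l(w,x)$, $\phi(w,x)$ and their derivatives. In each of $C$ rounds, the clients make adaptive queries and then exchange messages. Each client makes at most $T$ queries in total. The output is a point of $W$.

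Our lower bound allows arbitrary messages. Our algorithm sends $O(P+d)$ numbers per client per round.

## IV. Learning Algorithms

### A. Preliminaries: rFedAvg and rFedAvg+

In both algorithms of [1], client $k$ differentiates $F_k$ with the other means held fixed. This omits the derivative of $F_j$ through $\delta_k$.

For example, take two equally weighted clients with
$$\lambda=1,\qquad f_1=f_2=(w-1)^2/2,\qquad\delta_1=w,\qquad\delta_2=0.$$
The assumptions of [1] hold on $[0,1]$, and the minimizer is $1/3$. With $E=1$, both algorithms perform $w\leftarrow w-\eta_t(2w-1)$. With the prescribed step sizes, iterates started in $[0,1]$ stay there and converge to $1/2$. Hence Theorems 1 and 2 of [1] do not hold as stated, and we do not use them.

### B. rFedMD Algorithm

**Basic Idea.** The constants below are defined in Sec. V-A. The curvature of $F$ is dominated, up to a quadratic, by that of
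$$g=\sum_k\big(p_kf_k+2\lambda\tau a_k\mathbf 1^\top\delta_k\big).\tag{2}$$
This function *is* a sum of convex local functions. We therefore run mirror descent with the mirror map $g+\frac\beta2\|\cdot\|^2$ and invert its gradient by local steps.

The server keeps the dual variable and never resets it to match an inexact inverse. As a result, inversion errors enter only through their squares.

**Algorithm Details.** Write $g=\sum_k\pi_kg_k$, where $\pi_kg_k$ is the $k$-th term of (2), $\sum_k\pi_k=1$, and $\pi_k$ is proportional to $p_kG_0+2\lambda\tau a_k\sqrt dH$. There are three subroutines.

*Grad$(w,B)$.* Each client sends a mean $\hat\delta_k$ of $B$ feature samples at $w$. The server returns $m_k=\sum_{j\ne k}a_{kj}(\hat\delta_k-\hat\delta_j)$. From $B$ new samples, the client forms averages $\widehat{\nabla f_k}$ and $\widehat{\nabla\delta_k}$, and sends
$$p_k\widehat{\nabla f_k}+2\lambda\widehat{\nabla\delta_k}^{\top}m_k.$$
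The output is the sum of these vectors.

*Prox$(y,\alpha,e)$.* Put $n=\sqrt2G/e$ and $\bar x=\sum_k\pi_kx_k$. Run gradient sliding (Lemma 1) on
$$\min_{x_1,\dots,x_N\in W}\ \sum_k\pi_k\Big[g_k(x_k)+\frac\alpha2\|x_k-y\|^2+\frac{\alpha n^2}2\|x_k-\bar x\|^2\Big].\tag{3}$$
Start at $x_k=\mathrm{Proj}_W(y)$, use target accuracy $G^2/(2\alpha n^2)$, and output $\bar x$. The clients take local stochastic gradient steps and communicate only to recompute $\bar x$.

*Invert$(v)$.* This uses the parameters $h,\beta,e$ of the current stage. If $h=0$, output $\mathrm{Proj}_W(v/\beta)$. If $h=g$, put $y^0=v/\beta$ and compute
$$\hat z^j=\mathrm{Prox}\big(y^j,\,2^j\beta,\,e/(2J)\big),\qquad y^{j+1}=\frac{y^j+\hat z^j}2,\qquad j=0,\dots,J.$$
Output $\hat z^J$.

A stage with target error $\varepsilon$ sets $Q=G/\sqrt{\mu\varepsilon}$ and
$$(h,\rho)=\begin{cases}(0,\ L)&\text{if }Q\ge\kappa,\\(0,\ 32G^2/\varepsilon)&\text{if }Q<\kappa\text{ and }Q^2\le\chi,\\(g,\ \mu\chi)&\text{otherwise.}\end{cases}\tag{4}$$

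> **Algorithm 1: rFedMD**
>
> **input:** $y\in W$; the number of stages $I$.
>
> **for** $i=1,\dots,I$ **do**
> 1. Set $\varepsilon=G^2/(2^i\mu)$ and choose $(h,\rho)$ by (4).
> 2. Set $\beta=\mu Q+2\rho$, $K=\lceil28\beta/\mu\rceil$ and $e=\min\{G,\sqrt{\beta\varepsilon}/12\}$.
> 3. Set $\hat z_0=y$ and $v_0=\beta y$.
> 4. For $t=0,\dots,K-1$, set $v_{t+1}=v_t-\mathrm{Grad}(\hat z_t,\lceil G^2/e^2\rceil)$ and $\hat z_{t+1}=\mathrm{Invert}(v_{t+1})$.
> 5. Set $y=(\hat z_1+\dots+\hat z_K)/K$.
>
> **return** $y$.

**Remarks.** The third case of (4) is the main one, and the other two are minibatch methods. No step needs a full pass over a dataset.

## V. Theoretical Analysis

### A. Notations and Assumptions

Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Let $w^*$ minimize $F$ on $W$, with value $F^*$. Constants hidden in $O(\cdot)$ are absolute.

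We assume that $l$ and $\phi$ are differentiable in $w$, and that the following hold on $W$.

**A1.** $F$ is $\mu$-strongly convex and $L$-smooth.

**A2.** Each $f_k$ is convex, and $\mathbb E\|\nabla l(w,x)\|^2\le G_0^2$ at each client, where $G_0>0$.

**A3.** $\|\nabla\phi(w,x)\|_{\rm op}\le H$ and $\|\phi(w,x)-\phi(w,x')\|\le\tau$ for all samples $x,x'$.

**A4.** Each coordinate of $\phi(\cdot,x)$ is convex.

Define
$$G=G_0+8\lambda\sqrt dH\tau,\qquad\kappa=\frac L\mu,\qquad\chi=\frac{8\lambda H^2}\mu,\qquad J=\lceil\log_2(24\kappa^3)\rceil.$$
By the choice of $\pi_k$, each $g_k$ is convex and has a one-sample unbiased gradient with second moment at most $G^2$.

A3 and A4 are the feature assumptions of [1]. That paper imposes A1 on every $F_k$, whereas we need it only for $F$. We add convexity of $f_k$, which is not among the numbered assumptions of [1]. Our $G$ also carries a factor $\sqrt d$ in its regularization term.

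### B. Convergence Results

We first quote gradient sliding. Lemmas 2–5 then analyze the mirror map and the subroutines, and Lemma 6 analyzes one stage.

**Lemma 1** (Lan [20, Theorem 3]). *Let $X$ be a closed convex subset of a Euclidean space. Let $S_1$ be $\alpha$-strongly convex and $L'$-smooth. Let $S_2$ be convex, with unbiased stochastic subgradients of second moment at most $G^2$. Given a point whose optimality gap for $S_1+S_2$ on $X$ is at most $\Delta$, multi-phase stochastic gradient sliding reaches expected gap $\varepsilon'\le\Delta$ using*
$$M=O\big(\sqrt{L'/\alpha}\,\log(2\Delta/\varepsilon')\big)$$
*gradients of $S_1$ and $O(M+G^2/(\alpha\varepsilon'))$ stochastic subgradients of $S_2$. Its other operations are prescribed linear combinations and projections onto $X$.*

**Lemma 2.** *For $x,y\in W$, we have $D_F(x,y)\le D_g(x,y)+\frac{\mu\chi}2\|x-y\|^2$.*

*Proof.* Let $\Delta=\delta_k-\delta_j$. Expanding the square and using A3 and A4,
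$$\begin{aligned}D_{\|\Delta\|^2}(x,y)&=\|\Delta(x)-\Delta(y)\|^2+2\sum_i\Delta_i(y)\big(D_{\delta_{k,i}}-D_{\delta_{j,i}}\big)(x,y)\\&\le4H^2\|x-y\|^2+2\tau\sum_i\big(D_{\delta_{k,i}}+D_{\delta_{j,i}}\big)(x,y).\end{aligned}$$
Substitute this into (1). □

**Lemma 3.** *On $W$ we have $\|\nabla F\|\le G$. The output of Grad$(w,B)$ has mean $\nabla F(w)$ and variance at most $G^2/B$.*

*Proof.* By (1), $\|\nabla F\|\le G_0+4\lambda H\tau\le G$. With $\Delta_{kj}=\delta_k-\delta_j$ and $A_{kj}=\nabla\Delta_{kj}$, the output equals
$$\sum_kp_k\widehat{\nabla f_k}+2\lambda\sum_{k<j}a_{kj}\hat A_{kj}^\top\hat\Delta_{kj}.$$
It is unbiased because the two batches are independent. For each pair,
$$\hat A^\top\hat\Delta-A^\top\Delta=(\hat A-A)^\top\hat\Delta+A^\top(\hat\Delta-\Delta).$$
Each term is a centered average of $B$ independent vectors of norm at most $2H\tau$ (for the first term, condition on $\hat\Delta$). So the total $L^2$ error is at most $(G_0+8\lambda H\tau)/\sqrt B$. □

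**Lemma 4.** *Let $0<e\le G$, and let $z$ minimize $\varphi=g+\frac\alpha2\|\cdot-y\|^2$ on $W$. Prox$(y,\alpha,e)$ returns $\bar x$ with $\|\bar x-z\|_{L^2}\le e/\alpha$. It uses $O(\frac Ge\log\frac{2G}e)$ rounds and $O(G^2/e^2)$ queries per client.*

*Proof.* Give $W^N$ the squared norm $\sum_k\pi_k\|x_k\|^2$. The quadratic part of (3) is $\alpha$-strongly convex and $\alpha(1+n^2)$-smooth, and its gradient costs one round. The starting point minimizes this part on $W^N$. The remaining part is $G$-Lipschitz, so the initial gap is at most $G^2/(2\alpha)$. Projections act on each client separately. Lemma 1 gives the stated costs.

The optimal value of (3) is at most $\varphi(z)$. By Jensen's inequality and the bound $g_k(x_k)\ge g_k(\bar x)-G\|x_k-\bar x\|$, the objective of (3) is at least $\varphi(\bar x)-G^2/(2\alpha n^2)$. Hence
$$\mathbb E\varphi(\bar x)-\varphi(z)\le\frac{G^2}{\alpha n^2}=\frac{e^2}{2\alpha}.$$
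Strong convexity finishes the proof. □

**Lemma 5.** *Let $\hat z=\mathrm{Invert}(v)$. The run determines a point $z\in W$ and a vector $r$ such that*
$$\langle\nabla h(z)+\beta z-v-r,\ u-z\rangle\ge0\quad\text{for all }u\in W,\tag{5}$$
$$\|r\|_{L^2}\le e,\qquad L\|\hat z-z\|_{L^2}\le\frac{\sqrt{\mu\varepsilon}}{24},\qquad G\|\hat z-z\|_{L^2}\le\frac\varepsilon{24}.$$
*When $h=g$, the cost is $O(J^3G/e)$ rounds and $O(J^3G^2/e^2)$ queries per client.*

*Proof.* If $h=0$, take $z=\hat z$ and $r=0$. Otherwise $1\le Q<\kappa$. Put $\alpha_j=2^j\beta$, and let $z^j$ minimize $\varphi_j=g+\frac{\alpha_j}2\|\cdot-y^j\|^2$ on $W$. Up to a constant,
$$\varphi_{j+1}=\varphi_j+\tfrac{\alpha_j}2\|\cdot-\hat z^j\|^2.$$
Adding the optimality conditions of $z^j$ and $z^{j+1}$ gives $\langle\hat z^j-z^{j+1},z^{j+1}-z^j\rangle\ge0$. Thus $\|z^{j+1}-\hat z^j\|$ and $\|z^{j+1}-z^j\|$ are both at most $\|\hat z^j-z^j\|$. For $j<J$, Lemma 4 yields
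$$\|z^J-\hat z^j\|_{L^2}\le\sum_{i=j}^{J-1}\frac e{2J\alpha_i}\le\frac e{J\alpha_j}.$$
Take $z=z^J$ and $r=-\sum_{j<J}\alpha_j(z^J-\hat z^j)$. Then (5) is the optimality condition of $z^J$, and $\|r\|_{L^2}\le e$.

Moreover $\|\hat z-z\|_{L^2}\le G/(24\kappa^3\mu)$, which gives the other two bounds because $Q<\kappa$. Finally, there are $J+1$ calls to Prox, and $2JG/e\le24J\kappa$. So the logarithm in Lemma 4 is $O(J)$, and the costs follow. □

**Lemma 6.** *If a stage starts with $\mathbb EF(y)-F^*\le2\varepsilon$, it ends with $\mathbb EF(y)-F^*\le\varepsilon$. This remains true if Grad has a bias of norm at most $\sqrt{\mu\varepsilon}/24$.*

*Proof.* In all three cases of (4),
$$D_F(x,x')\le D_h(x,x')+\tfrac\rho2\|x-x'\|^2+\tfrac\varepsilon{16}.\tag{6}$$
This follows from A1, from $D_F(x,x')\le2G\|x-x'\|$, and from Lemma 2, respectively.

For $t\ge1$, take $z_t,r_t$ from Lemma 5. Put $z_0=y$ and $r_0=\nabla h(y)$, so that (5) also holds at $t=0$. Define
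$$\Psi=h+\tfrac\beta2\|\cdot\|^2,\qquad\Phi_t=\Psi(w^*)-\Psi(z_t)-\langle v_t,w^*-z_t\rangle.$$
By (5), every $u\in W$ satisfies
$$\Psi(u)-\Psi(z_t)-\langle v_t,u-z_t\rangle\ge D_h(u,z_t)+\tfrac\beta2\|u-z_t\|^2+\langle r_t,u-z_t\rangle.\tag{7}$$

Write $v_t-v_{t+1}=\nabla F(z_t)+\zeta_t$ and $\Delta_t=z_{t+1}-z_t$. Using (6), (7) and $\beta\ge2\rho$,
$$\begin{aligned}\Phi_t-\Phi_{t+1}&=\Psi(z_{t+1})-\Psi(z_t)-\langle v_t,\Delta_t\rangle+\langle v_t-v_{t+1},z_{t+1}-w^*\rangle\\&\ge D_F(z_{t+1},z_t)+\tfrac\beta4\|\Delta_t\|^2-\tfrac\varepsilon{16}+\langle r_t,\Delta_t\rangle+\langle\nabla F(z_t)+\zeta_t,z_{t+1}-w^*\rangle.\end{aligned}$$
Strong convexity gives
$$D_F(z_{t+1},z_t)+\langle\nabla F(z_t),z_{t+1}-w^*\rangle\ge F(z_{t+1})-F^*+\tfrac\mu2\|z_t-w^*\|^2.$$
Applying Young's inequality to $\langle r_t+\zeta_t,\Delta_t\rangle$, we obtain
$$F(z_{t+1})-F^*\le\Phi_t-\Phi_{t+1}+\frac{\|r_t+\zeta_t\|^2}\beta+\frac\varepsilon{16}-\langle\zeta_t,z_t-w^*\rangle-\frac\mu2\|z_t-w^*\|^2.\tag{8}$$

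The point $z_t$ is determined before Grad is called at $\hat z_t$. Let $b_t$ be the conditional mean of $\zeta_t$ at that moment. By Lemma 5, and including the permitted bias,
$$\|b_t\|_{L^2}\le\sqrt{\mu\varepsilon}/12\le e.$$
So the last two terms of (8) have expectation at most $\mathbb E\|b_t\|^2/(2\mu)\le\varepsilon/288$. By Lemma 3, $\|\zeta_t\|_{L^2}\le2e$. For $t\ge1$ this gives $\mathbb E\|r_t+\zeta_t\|^2/\beta\le9e^2/\beta\le\varepsilon/16$.

It remains to bound the boundary terms. We have $G^2/\beta\le\beta\varepsilon/\mu$ and $\mathbb E\|y-w^*\|^2\le4\varepsilon/\mu$. Therefore
$$\frac{\mathbb E\|r_0+\zeta_0\|^2}\beta\le\frac{9\beta\varepsilon}\mu,\qquad\mathbb E\Phi_0\le2Q\varepsilon+\frac{2\beta\varepsilon}\mu\le\frac{4\beta\varepsilon}\mu,\qquad-\mathbb E\Phi_K\le\frac{e^2}{2\beta}\le\frac{\beta\varepsilon}\mu,$$
where the last bound uses (7) at $u=w^*$.

Average (8) over $t$, and use convexity together with $F(\hat z_t)\le F(z_t)+G\|\hat z_t-z_t\|$. The expected gap of the output is at most
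$$\frac{14\beta\varepsilon}{\mu K}+\frac\varepsilon8+\frac\varepsilon{288}+\frac\varepsilon{24}<\varepsilon.\qquad\square$$

**Theorem 1.** *Let A1–A4 hold, and let $\varepsilon=G^2/(2^I\mu)$ and $Q=G/\sqrt{\mu\varepsilon}$. With $I$ stages, rFedMD has expected error at most $\varepsilon$ and uses*
$$O\big(J^3(Q^{3/2}+Q\sqrt\chi)\big)\text{ rounds}\qquad\text{and}\qquad O(J^3Q^2)\text{ queries per client}.$$
*Consequently, for any budgets $T,C\ge1$, a suitable $I$ gives an output $\hat w$ with*
$$\mathbb EF(\hat w)-F^*=O\!\left(\frac{G^2}\mu\Big(\frac{J^3}T+\frac{J^4}{C^{4/3}}+\frac{J^6\chi}{C^2}\Big)\right).\tag{9}$$

*Proof.* Every point of $W$ has gap at most $G^2/(2\mu)$, so Lemma 6 gives the accuracy by induction.

Consider one stage, with its own value of $Q$. Since $G/e\le1+12Q\sqrt{\mu/\beta}$,
$$KG/e=O\big(\beta/\mu+Q\sqrt{\beta/\mu}\big),\qquad KG^2/e^2=O(\beta/\mu+Q^2).$$
In every case $\beta/\mu=O(Q^2)$, so the stage uses $O(J^3Q^2)$ queries. The numbers of rounds in the three cases of (4) are as follows.

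- In the first case, $O(K)=O(Q)$.
- In the second case, $O(K)=O(Q^2)=O(Q\sqrt\chi)$.
- In the third case, $\beta/\mu=Q+2\chi$ and $\chi<Q^2$. The count is $O(J^3KG/e)=O(J^3(Q^{3/2}+Q\sqrt\chi))$.

These bounds grow geometrically over the stages, which gives the total costs. For (9), take the largest $I\ge1$ whose cost bounds fit both budgets. If there is none, take $I=0$, and (9) follows from the initial gap. □

Because $L$ enters only through a logarithm, smoothness can be removed. This covers hinge losses and ReLU features whenever the other assumptions hold.

**Corollary 1.** *Drop smoothness from A1, and replace differentiability by Lipschitz continuity, with the gradient bounds holding almost everywhere. Suppose the assumptions hold within distance $\gamma_0>0$ of $W$. Then error $2\varepsilon$ is attainable at the costs in Theorem 1, with*
$$\kappa=\frac{GP}{\mu\gamma},\qquad\gamma=\min\Big\{\gamma_0,\ \frac\varepsilon G,\ \frac{\sqrt{\mu\varepsilon}}{24\mu\chi}\Big\}.$$

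*Proof.* We use randomized smoothing [24]. Replace $F$ and each $g_k$ by their averages over balls of radius $\gamma$. The average $F_\gamma$ is $\mu$-strongly convex, and $F\le F_\gamma\le F+G\gamma$. It is $GP/\gamma$-smooth, because $\nabla F_\gamma(w)=\frac P\gamma\mathbb E[F(w+\gamma u)u]$ for $u$ uniform on the unit sphere.

Lemma 2 holds at almost every base point, so it passes to the averages. Evaluate each sampled derivative at an independently perturbed point, and evaluate the features in Grad at the unperturbed point. The variance bounds are unchanged. The bias of Grad is at most $2\lambda\cdot2H\cdot2H\gamma=\mu\chi\gamma$, which Lemma 6 permits at every stage. □

### C. Lower Bound

**Theorem 2.** *There is an absolute constant $c$ with the following property. For all $\mu,G>0$, all $T\ge C\ge1$, and every randomized algorithm in the model of Sec. III-B, some instance satisfying A1–A4 has*
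$$\mathbb EF(\hat w)-F^*\ge\frac{G^2}{c\mu}\Big(\frac1T+\frac1{C^{4/3}\log^{24}(C+2)}\Big).$$
*In this instance every $F_k$ is $\mu$-strongly convex and $L$-smooth. Moreover $\kappa\le cC^2\log^{12}(C+2)$, $\chi\le1$, $N,d\le c\log^2(C+2)$, and $P$ is polynomial in $T$.*

The hard function is a maximum of short chains, whose links are divided into $q$ classes. A client that lacks one class can discover only $O(q)$ coordinates per round. Lemma 7 approximates the full maximum by maxima that each omit a class, and the approximation error is itself convex. Auxiliary symbols below are local to this subsection.

**Lemma 7.** *Let $m\ge2$ and $q=2m^2$. There are reals $c_S$, indexed by the nonempty proper subsets of $[q]$, and numbers $\nu_1\ge\dots\ge\nu_q\ge0$ such that*
$$\sum_Sc_S\max_{r\in S}x_r=x_{(1)}+\sum_j\nu_jx_{(j)}\quad\text{for all }x\in\mathbb R^q.\tag{10}$$
*Here $x_{(1)}\ge\dots\ge x_{(q)}$ are the sorted entries. With $\nu=\sum_j\nu_j$, we have*
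$$\nu\le32m^52^{-m},\qquad\sum_S|c_S|\le2m+32m^52^{-m}.$$

*Proof.* The Lagrange weights for evaluation at $0$ from the nodes $1^2,\dots,m^2$ are
$$t_i=\prod_{j\ne i}\frac{j^2}{j^2-i^2}=\frac{2(-1)^{i-1}(m!)^2}{(m-i)!\,(m+i)!},\qquad|t_i|\le2.$$
Let $S_i$ be a uniformly random subset of size $q-i^2$. It avoids a fixed $j$-set with probability $(i^2)_j/(q)_j$, where $(\cdot)_j$ is the falling factorial. Hence
$$\sum_it_i\,\mathbb E\max_{r\in S_i}x_r=\sum_{j=1}^q(\omega_{j-1}-\omega_j)x_{(j)},\qquad\omega_j=\sum_it_i\frac{(i^2)_j}{(q)_j}.$$
Interpolation is exact in degree below $m$, so $\omega_0=1$ and $\omega_j=0$ for $1\le j<m$. For $j\ge m$ we have $|\omega_j|\le\eta:=2m2^{-m}$, since $i^2/q\le1/2$. The displayed sum is therefore $x_{(1)}+\sum_je_jx_{(j)}$ with $|e_j|\le2\eta$.

Now add
$$4\eta\sum_{r\le r'}\max(x_r,x_{r'})=4\eta\sum_j(q-j+1)x_{(j)}.$$
The numbers $\nu_j=e_j+4\eta(q-j+1)$ are nonnegative and nonincreasing. Their sum and the added coefficient mass are both at most $4\eta q^2=32m^52^{-m}$. □

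Take $m=\lceil c_0\log(C+2)\rceil$ and
$$q=2m^2,\qquad s=\lceil(Cq)^{1/3}\rceil,\qquad n=s(s^2+1),\qquad\theta=\frac1{384n},\qquad\gamma=24s\theta.$$
For a large absolute constant $c_0$, we have $32m^52^{-m}\le1/(8(s^2+1))$. Note also that $(s^2+1)\gamma=1/16$.

Call $y\in\mathbb R^n$ *$p$-short* if $|y_j|\le\theta/2$ for all $j>p$. For $r\in[q]$, call a function $\varphi$ *$r$-blocked* if
$$\varphi(y)=\varphi(y_1,\dots,y_p,0,\dots,0)$$
whenever $1\le p\le s^3$, $p\equiv r\pmod q$, and $y$ is $p$-short.

**Lemma 8.** *There is a convex function $R$ on $\mathbb R^n$ with the following properties.*

1. *$R(y)\ge-1/8$ for every $s^3$-short $y$, and $R(\mathbf 1)\le-7/8$.*
2. *Up to a constant, $R=\sum_{r=1}^q(R_r^+-R_r^-)$, where each $R_r^\pm$ is nonnegative, convex and $r$-blocked.*
3. *$R$ and all $R_r^\pm$ are $O(q^2\sqrt s)$-Lipschitz and $O(q^4n)$-smooth.*

*Proof.* **Construction.** Let $\psi(u)=\int_0^u\min\{1,(t/\theta-1)_+\}\,dt$. This function is convex, nonnegative, $1$-Lipschitz and $1/\theta$-smooth. It vanishes for $u\le\theta$, and $\psi(u)\ge u-2\theta$.

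Split $[n]$ into consecutive blocks $I_1,\dots,I_{s^2+1}$ of length $s$, and let $j_b$ be the first index of $I_b$. For $1\le b\le s^2$ and $r\in[q]$, define
$$A_{b,r}(y)=-y_{j_b}+q\sum_{\substack{j_b\le j<(b+1)s\\ j\equiv r\ (\mathrm{mod}\ q)}}\psi(y_j-y_{j+1})-b\gamma,$$
$$A_{b,0}(y)=-\frac1s\sum_{j\in I_{b+1}}\psi(y_j)-\Big(b+\frac12\Big)\gamma,\qquad V(y)=\frac1s\sum_{j=1}^n\psi(y_j).$$
For $0\le r\le q$, let the variables $\xi_{b,r}$ be independent, with density $\frac8\gamma\cos^2(4\pi t/\gamma)$ on $[-\gamma/8,\gamma/8]$. Put
$$u_r=\max_b(A_{b,r}+\xi_{b,r}),\qquad\tilde u_r=\max(u_r,u_0),\qquad R=\mathbb E\sum_Sc_S\max_{r\in S}\tilde u_r+\nu V.$$

**Convexity.** The functions $u_1,\dots,u_q$ and $u_0+V$ are convex, and hence so is each $\tilde u_r+V$. For $i\in I_{b+1}$, telescoping from $j_b$ to $i$ gives
$$\frac1q\sum_{r=1}^qA_{b,r}\ge-y_i-2\theta(2s-1)-b\gamma\ge-\psi(y_i)-4s\theta-b\gamma.$$
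Averaging over $i$ shows that $\max_{r\ge1}A_{b,r}\ge A_{b,0}+\gamma/3$. Thus $\tilde u_{(1)}=\max_{r\ge1}u_r$ for every $\xi$. By (10),
$$R=\mathbb E\max_{r\ge1}u_r+\mathbb E\sum_j\nu_j\,(\tilde u+V)_{(j)}.$$
The map $x\mapsto\sum_j\nu_jx_{(j)}$ is a nonnegative combination of sums of largest entries. It is therefore convex and nondecreasing in each entry, and so $R$ is convex.

**Property 1.** If $y$ is $s^3$-short, the term $A_{s^2,0}$ gives $u_0\ge-1/16$. Hence $R(y)\ge-(1+\nu)/16\ge-1/8$. At $y=\mathbf 1$, every $u_r$ is at most $-1$ and $V\le s^2+1$. Hence $R(\mathbf 1)\le-7/8$.

**Property 2.** The function $M_S=1+V+\mathbb E\max_{r\in S}\tilde u_r$ is convex. It is nonnegative because $u_0+V\ge-1/16$.

We claim that $M_S$ is $r$-blocked for every $r\notin S$. Let $y$ be $p$-short, with $p\equiv r$ and $p\in I_b$ for some $b\le s^2$. For $b'>b$ and $r'\ge1$,
$$A_{b',r'}+\xi_{b',r'}\le\frac\theta2-(b+1)\gamma+\frac\gamma8<-\Big(b+\frac12\Big)\gamma-\frac\gamma8\le A_{b,0}+\xi_{b,0}.$$
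These terms can therefore be removed from the maximum. For $b'\le b$ and $r'\in S$, we have $j_{b'}\le p$, the link $j=p$ is absent from $A_{b',r'}$, and all later links vanish. Finally, $V$ and all $A_{b',0}$ ignore the coordinates after $p$. This proves the claim.

Evaluating (10) at $\mathbf 1$ gives $\sum_Sc_S=1+\nu$. Thus $R=\sum_Sc_SM_S-V$ up to a constant. Assign each $S$ to some $r\notin S$, and assign $V$ to $r=1$. Collecting the terms by class and sign defines $R_r^\pm$.

**Property 3.** Each $A_{b,r}$ has a gradient of norm $O(q\sqrt s)$ and is $O(q/\theta)$-smooth. Each coordinate occurs in at most $2(q+1)$ of these functions. So the Jacobian of $A=(A_{b,r})$ has squared operator norm $O(q^3s)$.

Let $\Gamma(a)=\mathbb E\max(a+\xi)$, with the maximum taken over the entries with $r\in S\cup\{0\}$. Its gradient is a probability vector. The noise density has Fisher information $(8\pi/\gamma)^2$. Differentiating the density and applying Cauchy–Schwarz shows that $\Gamma$ is $8\pi/\gamma$-smooth.

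By the chain rule, $M_S=1+V+\Gamma\circ A$ is $O(q\sqrt s)$-Lipschitz, with smoothness $O(q^3s/\gamma+q/\theta)=O(q^3n)$. The same bounds hold for $V$. The total coefficient mass is at most $2m+2\le q$, which gives Property 3. □

*Proof of Theorem 2.* **The instance.** Let $U$ be a uniformly random $P\times n$ matrix with orthonormal columns $U_j$. Write $y=U^\top w$, and let $W$ be the ball of radius $\sqrt n$. Take $\mu=1/(4n)$ and $l=\frac\mu2\|w\|^2$.

There are $N=2q$ equally weighted clients, each with one sample $x_k$. Give client $k$ a type $r(k)\in[q]$, using each type twice. For $j\ne k$, put $\alpha_{kj}=2-q$ if the types agree, and $\alpha_{kj}=1$ otherwise.

Index the $d=2N$ feature coordinates by $(k,\pm)$. For a small $\sigma>0$, define
$$\phi(w,x_j)_{(k,\pm)}=\begin{cases}\sigma R^\pm_{r(k)}(y)&\text{if }j=k,\\\mp\alpha_{kj}&\text{if }j\ne k,\end{cases}\qquad\lambda=\frac{N-1}{4\sigma}.$$
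All features are convex. With $R_r=R_r^+-R_r^-$, the part of $\|\delta_k-\delta_j\|^2$ that is linear in $\sigma$ is $2\sigma\alpha_{kj}(R_{r(k)}+R_{r(j)})$. Since $(N-2)+2(2-q)=2$, its sum over $j\ne k$ is $4\sigma\sum_rR_r$. Therefore
$$F_k(w)=\tfrac\mu2\|w\|^2+R(y)+\sigma Z_k(y)+\text{const}.$$
Here $Z_k$ is a fixed nonnegative combination of the squares $(R_r^\pm)^2$, so it is convex.

Choose $\sigma$ so small that, on $W$, we have $\sigma R_r^\pm\le1$, $\sigma Z_k\le1/8$, and $\sigma Z_k$ is $1$-smooth. Then every $F_k$ is $\mu$-strongly convex and $L$-smooth, with
$$L=O(q^4n),\qquad H=O(\sigma q^2\sqrt s),\qquad\tau=O(q^{3/2}),\qquad G=O(q^5\sqrt s).$$
Since $\chi\to0$ as $\sigma\to0$, we may also require $\chi\le1$. Comparing with the point $U\mathbf 1$, Lemma 8 shows that
$$F(w)-F^*\ge\tfrac12\quad\text{whenever }U^\top w\text{ is }s^3\text{-short}.\tag{11}$$

**Progress per round.** Fix the algorithm's random seed. Consider a modified run in which client $k$, in round $t$, is answered using only the first $p=(t-1)q+r(k)$ columns of $U$, with the others set to zero.

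Each query $w$ of this client in this round depends only on $U_1,\dots,U_p$. Conditionally on these columns, each later column is uniform on a sphere in a subspace of dimension at least $P-n$. By Chebyshev's inequality,
$$\Pr\big(|\langle U_j,w\rangle|\ge\theta/2\big)\le\frac{4n}{\theta^2(P-n)}\qquad(j>p).$$
The same bound holds for the output, with $p=Cq\le s^3$.

Take $P=\lceil n+8n^2(NT+1)/\theta^2\rceil$. With probability at least $1/2$, all these inner products are smaller than $\theta/2$ in absolute value. On that event, Property 2 of Lemma 8 shows that the true and modified functions agree in a neighborhood of every query. By induction the two runs coincide, and (11) applies to the output.

Averaging over the seed, some fixed $U$ gives expected error at least $1/4$. Moreover,
$$G^2/\mu=O(q^{10}s^4)=O(q^{12}C^{4/3}),\qquad\kappa=O(q^4n^2)=O(q^6C^2).$$
Rescaling $w$, and multiplying $l$ and $\lambda$ by a common factor, gives any prescribed $\mu$ and $G$. This preserves $\kappa$, $\chi$ and the ratio of the error to $G^2/\mu$. The second term of the bound follows.

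**The $1/T$ term.** This is the classical two-point argument. Take $N=2$, $\lambda=0$, and $l(w,x)=\mu w^2/2-Gxw/2$ on $|w|\le G/(2\mu)$. Let $x\in\{\pm1\}$ have mean $+\zeta$ at both clients or $-\zeta$ at both, where $\zeta=1/\lceil8\sqrt T\rceil$.

The two laws of $2T$ samples have relative entropy at most $6T\zeta^2<1/10$. By Pinsker's inequality, under one of them the output fails to have the correct sign with probability at least $1/4$. Such an output has gap at least $G^2\zeta^2/(8\mu)$. Choosing the worse of the two instances completes the proof. □

**Remarks.** Suppose $\kappa\ge cC^2\log^{12}(C+2)$ and $1\le\chi\le C^{2/3}$. Then Theorems 1 and 2 show that the minimax error, over all $N$, $d$ and $P$, is
$$\frac{G^2}\mu\Big(\frac1T+\frac1{C^{4/3}}\Big)$$
up to powers of $\log\kappa$. The condition on $\kappa$ is sharp up to logarithms, since accelerated minibatch SGD attains $O(G^2/(\mu T))$ with $O(\sqrt\kappa\log T)$ rounds [4].

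## VI. Evaluation

Our evaluation is analytical. Table I lists errors in units of $G^2/\mu$, omitting constants and powers of $\log\kappa$. The two minibatch baselines use the estimator of Lemma 3.

**TABLE I: Guarantees for the distribution-regularized objective.**

| Method | Error | Rounds for error $1/T$ |
|---|---|---|
| rFedAvg and rFedAvg+, as stated in [1] | $\kappa E^2/T$ | — |
| Minibatch SGD [3] | $1/C$ | $T$ |
| Accelerated minibatch SGD [4] | $1/T+\exp(-\Omega(C/\sqrt\kappa))$ | $\sqrt\kappa\log T$ |
| **rFedMD (Theorem 1)** | $1/T+C^{-4/3}+\chi/C^2$ | $T^{3/4}+\sqrt{\chi T}$ |
| **Lower bound (Theorem 2)**, for $\kappa=\tilde\Omega(C^2)$ | $1/T+C^{-4/3}$ | $T^{3/4}$ |

For bounded $\chi$ and $C\lesssim\sqrt\kappa$, rFedMD improves the communication term of both baselines by a factor $C^{1/3}$, up to logarithms. In terms of local steps, the constant in the $O(1/T)$ rate does not depend on $E$ as long as $E\le T^{1/4}$.

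## VII. Conclusion

On ill-conditioned problems, distribution regularization raises the number of rounds needed for error $\varepsilon$ from order $\varepsilon^{-1/2}$ to $\tilde\Theta(\varepsilon^{-3/4})$. The algorithm rFedMD attains this count with $\tilde O(1/\varepsilon)$ samples per client.

We have not optimized the logarithmic factors, and we do not claim a speedup in the number of clients. It remains open whether the term $\chi/C^2$ and the factor $\sqrt d$ are necessary, and whether the exponent $4/3$ is already optimal for two clients.
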